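\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A\!}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bt}{\bar\theta}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\DSGD}{\textsf{DSGD}}
\newcommand{\CSGD}{\textsf{CSGD}}
\allowdisplaybreaks

\title{\bf On the Equivalence in Law of Decentralized and Centralized\\ Non-convex SGD under Data Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when decentralized stochastic gradient descent (\DSGD) follows the same trajectory as its centralized counterpart (\CSGD) on a non-convex problem. Suppose that the $n$ agents have the same Hessian, and that the gradient noise excites the directions in which the objective is not strongly convex. We couple the two algorithms so that, with high probability, the network average stays within logarithmically many single-sample updates of \CSGD\ during the entire run. The result is dimension-free and covers finite datasets. With diminishing step sizes it holds for all time, so both algorithms select the same solution. For identically distributed data and step size $\sqrt{n/T}$, the two laws become close once $T$ is of order $nK^2$, where $K=\sum_{j\ge2}(1-\lambda_j^2)^{-1}$ and the $\lambda_j$ are the eigenvalues of the mixing matrix. This threshold is sharp on every network, even for the last iterate. If the Hessians differ by an arbitrarily small amount, the two laws may never become close. The proof steers \CSGD\ by occasionally replacing one sample, and shows that the replacements are statistically undetectable.
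\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents on an undirected network who jointly solve
\begin{equation}\label{eq:opt}
\min_{\theta\in\R^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\E_{z\sim\B_i}[\ell(\theta;z)],
\end{equation}
where $\B_i$ is the data distribution of agent $i$ and the loss $\ell$ may be non-convex. The basic method for \eqref{eq:opt} is \DSGD\ \cite{ram,lian}. Its benchmark is \CSGD, which processes the same $n$ samples per iteration at a single point.

The two methods are usually compared through the \emph{transient time}, the number of iterations after which the gradient norm bound of \DSGD\ matches that of \CSGD. With step size of order $\sqrt{n/T}$ and spectral gap $\rho$, this time is $O(n^3/\rho^4)$ \cite{koloskova}. Li and Wai \cite{liwai} showed that it is shorter when the local Hessians are equal and Lipschitz, and their journal version \cite{liwai2} gives $O(n^{5/3}/\rho^{8/3})$ for this step size. Takezawa, Koloskova and Stich \cite{takezawa} replaced the spectral gap in the noise term by a sum over all eigenvalues.

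These results compare upper bounds. On a non-convex problem, two algorithms with the same gradient norm bound may return different solutions, with different training and test losses. Comparisons of distributions are available around a given stable point \cite{bianchi} and for strongly convex problems \cite{versini}. On the other hand, disagreement between agents is known to bias the dynamics towards flat minima \cite{zhu,wang}; see \cite{gu} for local SGD.

Our starting point is the case study of \cite{liwai}: for a common quadratic objective with additive noise, the network average of \DSGD\ is exactly a run of \CSGD. Beyond quadratics, \cite{liwai} retains only the consequence of this identity for gradient norms. We ask whether the identity itself survives:
\begin{center}
\emph{When does \DSGD\ produce the same trajectories and the same solutions as \CSGD?}
\end{center}
We show that Hessian homogeneity is the deciding condition. Our contributions are as follows.
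\begin{itemize}
\item We couple \DSGD\ with \CSGD\ over the whole run, which may be infinite (Theorem~\ref{thm:main}). The network average stays within $O((\gamma_t/n)\log(n/\gamma_t))$ of \CSGD, where $\gamma_t$ is the step size. We need no convexity, no isolated minima, no ergodicity and no density for the noise.
\item We prove converse bounds on every network (Theorem~\ref{thm:lower}). For identical data, the resulting \emph{transient time in law} is $\Theta(nK^2)$. This is $\Theta(n^5)$ on a ring, $\Theta(n^3\log^2n)$ on a two-dimensional torus and $\Theta(n^3)$ on an expander. It remains finite if the local gradients differ by constants, and it can be infinite as soon as the Hessians differ.
\item We introduce a coupling for discrete gradient noise, based on rare replacements of one sample, and bound its relative entropy by a filtering argument.
\end{itemize}

Stabilizing one process towards another and paying for the control by a change of measure is the generalized coupling method for stochastic differential equations \cite{hms,kulik}, where the noise is Gaussian. That a likelihood ratio involves only the conditional mean of a hidden signal is classical \cite{kailath}. We borrow both ideas. Existing uniform-in-time perturbation bounds for non-convex SGD, such as \cite{zgrs}, use dissipativity and concern the law at a single time. To our knowledge, no earlier work shows that the trajectories of \DSGD\ and \CSGD\ are close in law over a full non-convex run.

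\medskip\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|X\|_p=(\E\|X\|^p)^{1/p}$; for a random matrix, the Frobenius norm is used inside the expectation. We set $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\B=\B_1\otimes\dots\otimes\B_n$. The data are \emph{identical} if $\B_1=\dots=\B_n$.

\section{Problem Statement and Assumptions}

All iterates start at the same deterministic point. With independent batches $z^1,z^2,\ldots\sim\B$, the two algorithms are
\begin{align}
\DSGD:\quad&\theta_i^{t+1}=\sum_{j=1}^nW_{ij}\theta_j^t-\gamma_t\nabla\ell(\theta_i^t;z_i^{t+1}),\label{eq:dsgd}\\
\CSGD:\quad&\phi^{t+1}=\phi^t-\frac{\gamma_t}{n}\sum_{i=1}^n\nabla\ell(\phi^t;z_i^{t+1}).\label{eq:csgd}
\end{align}
A \emph{coupling} is a joint construction in which each algorithm has its correct law. The two need not use the same batches.

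\begin{assumption}\label{a:graph}
The matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and $\rho:=1-\max_{j\ge2}|\lambda_j|>0$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For every $z$, the loss $\ell(\cdot;z)$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{a:noise}
Under $\B_i$, the noise $\xi_i(\theta;z):=\nabla\ell(\theta;z)-\nabla f_i(\theta)$ has mean zero. There is $\sigma>0$ such that $\sup_\theta\|\xi_i(\theta;z)\|\le\sigma$ almost surely.
\end{assumption}

\begin{assumption}\label{a:het}
For all $\theta$,
\[
\frac1n\sum_{i}\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\varsigma^2,\qquad
\frac1n\sum_{i}\|\nabla^2f_i(\theta)-\nabla^2f(\theta)\|^2\le\varsigma_H^2 .
\]
\end{assumption}

These follow the assumptions of \cite{liwai}. They are stronger in that smoothness holds for each sample and the noise is bounded, and weaker in that A\ref{a:het} is averaged over agents. \emph{Hessian homogeneity} means $\varsigma_H=0$. For identical data we take $\varsigma=\varsigma_H=0$.

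Our last assumption involves the noise covariance $\Sigma(\theta):=\frac1n\sum_i\E_{z\sim\B_i}[\xi_i(\theta;z)\xi_i(\theta;z)^\top]$.

\begin{assumption}\label{a:exc}
There are $k>0$ and $\mu\in(0,1]$ such that $\nabla^2f(\theta)+k\Sigma(\theta)\succeq\mu I$ for all $\theta$.
\end{assumption}

If $\Sigma\succeq\lambda I$ for some $\lambda>0$, then A\ref{a:exc} holds for \emph{every} $L$-smooth $f$, with $k=(L+1)/\lambda$ and $\mu=1$. It also allows singular $\Sigma$; see Section~\ref{sec:ex}.

Some such condition is needed. Take $n=2$, $d=1$, no noise, and $f_{1,2}(\theta)=f(\theta)\pm\theta$ with $f'(\theta)=-\theta-\theta^2$ near $0$. Started at $0$ with constant step size $\gamma$, \CSGD\ never moves. The average of \DSGD\ equals $\gamma^3$ after two steps. It then grows by a factor of at least $1+\gamma$ per step until the iterates leave that neighborhood.

\subsection{Consensus Error and Bias: Basic Results}

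The network enters our results through
\begin{equation}\label{eq:KG}
K:=\sum_{j=2}^n\frac1{1-\lambda_j^2},\qquad G:=K+\frac{n\varsigma^2}{\rho^2},\qquad\text{where}\quad\max\Big\{\frac n2,\frac1{2\rho}\Big\}\le K\le\frac n\rho .
\end{equation}
Let $\bt^t=\frac1n\sum_i\theta_i^t$. Let $\Theta_o^t\in\R^{n\times d}$ have rows $\theta_i^t-\bt^t$, and put $e_t=\|\Theta_o^t\|_F/\sqrt n$. The next lemma extends the spectral consensus estimate of \cite{takezawa} to all moments.

\begin{lemma}[Consensus Error Bound]\label{lem:cons}
Assume A\ref{a:graph}--A\ref{a:het}, $L\gamma_0\le\rho/4$ and $(1-\rho/4)\gamma_t\le\gamma_{t+1}\le\gamma_t$. There is an absolute constant $C_0$ such that, for all $t\ge0$ and $p\ge2$,
\[
\|\Theta_o^t\|_p\le C_0\gamma_t\big(\sigma\sqrt{pK}+\sqrt n\,\varsigma/\rho\big).
\]
\end{lemma}

The average iterate follows a gradient with bias $b^t:=\frac1n\sum_i\nabla f_i(\theta_i^t)-\nabla f(\bt^t)$. As in \cite{liwai}, we expand each $\nabla f_i$ at $\bt^t$ and use $\sum_i\nabla^2f(\bt^t)(\theta_i^t-\bt^t)=0$. The Cauchy--Schwarz inequality then gives
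\begin{equation}\label{eq:bias}
\|b^t\|\le\varsigma_He_t+\tfrac12L_He_t^2 .
\end{equation}

\section{Main Results}

We begin with a case study, which serves only as motivation. Take $\gamma=\sqrt{n/T}$. If both algorithms use the same samples, Gr\"onwall's inequality multiplies the bias by $e^{L\gamma T}=e^{L\sqrt{nT}}$, which gives no information.

Suppose instead that the noise is additive and standard Gaussian. The bias then only shifts the mean of a Gaussian increment, so the relative entropy between the laws of $(\bt^t)_{t\le T}$ and $(\phi^t)_{t\le T}$ is at most $\frac n2\sum_{t<T}\E\|b^t\|^2$. Since $e_t^2$ is of order $\gamma^2G/n$, the bound \eqref{eq:bias} makes this of order
\[
\varsigma_H^2\,nG+nG^2/T .
\]
This expression tends to zero exactly when $\varsigma_H=0$.

For a finite dataset the calculation fails. Both laws are discrete, and their supports are in general disjoint. Our main theorem shows that the predicted threshold is nevertheless correct.

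\subsection{Equivalence of \DSGD\ and \CSGD}

Write $\tau_t=\gamma_t/n$, the weight of a single sample in \eqref{eq:csgd}, and $\Lambda_t=\log(1/\tau_t)$. Define
\begin{equation}\label{eq:S}
S_t:=\frac{\gamma_t^3}{n}\big(\Gamma_t+\Lambda_t^4\big)+\varsigma_H^2G\gamma_t^2,\qquad
\Gamma_t:=\begin{cases}\gamma_tK^2&\text{for identical data},\\ G&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Assume A\ref{a:graph}--A\ref{a:exc}. There are $c,C>0$, depending only on $(L,L_H,\sigma,k,\mu)$, with the following property. Suppose that
\begin{equation}\label{eq:step}
\gamma_0G\le c,\qquad \varsigma_H^2nG\le1,\qquad(1-\mu\gamma_t/8)\gamma_t\le\gamma_{t+1}\le\gamma_t\quad\text{for all }t.
\end{equation}
Then for every $T\in\mathbb N\cup\{\infty\}$ there is a coupling of \DSGD\ and \CSGD\ such that, with probability at least $1-C(\sum_{t<T}S_t)^{1/2}$,
\begin{equation}\label{eq:close}
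\|\bt^t-\phi^t\|\le C\tau_t\Lambda_t\quad\text{and}\quad\max_i\|\theta_i^t-\bt^t\|\le C\gamma_t\sqrt{G\Lambda_t}\qquad\text{for all }t\le T.
\end{equation}
\end{theorem}

The constants do not depend on $n$, $W$, $d$, $T$ or the initial optimality gap. The theorem transfers any property of the trajectory from one algorithm to the other, up to the tolerance in \eqref{eq:close} and the stated probability. Examples are the escape from a saddle point, the basin that is reached, and the test loss of the last iterate.

For diminishing step sizes the sum in Theorem~\ref{thm:main} converges.

\begin{corollary}\label{cor:inf}
Assume A\ref{a:graph}--A\ref{a:exc} with $\varsigma_H=0$, and let $\gamma_t=\sqrt{n/(t+t_0)}$. For each $\epsilon>0$ there is $C_\epsilon$, depending only on $(\epsilon,L,L_H,\sigma,k,\mu)$, such that for $t_0\ge C_\epsilon nG^2$ some coupling satisfies
\[
\PP\Big(\lim_{t\to\infty}\max_i\|\theta_i^t-\phi^t\|=0\Big)\ge1-\epsilon .
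\]
In particular, for every Borel set $A$, the probabilities that \DSGD\ and \CSGD\ converge to a point of $A$ differ by at most $\epsilon$.
\end{corollary}

\subsection{Sharpness and the Transient Time in Law}

In this subsection $\gamma_t=\gamma=\sqrt{n/T}$. Let $x^T$ and $\bar x^T$ be the first coordinates of $\phi^T$ and $\bt^T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $W$ satisfy A\ref{a:graph} and let $\varsigma\in[0,1]$. If $\varsigma>0$, assume also that $\lambda_2=1-\rho$, as holds when $W\succeq0$.
\begin{enumerate}
\item[(a)] There is a problem with $\varsigma_H=0$ for which
\[
|\E\sin x^T-\E\sin\bar x^T|\ge c_0\gamma G\qquad\text{whenever }\gamma G\le c_0 .
\]
For $\varsigma=0$ the data are identical, and their distribution does not depend on $n$ or $W$.
\item[(b)] If $\varsigma^2\ge\rho$ and $0<\varsigma_H\sqrt{nG}\le c_0$, there is a problem for which
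\[
|\E\sin x^T-\E\sin\bar x^T|\ge c_0\varsigma_H\sqrt{nG}\qquad\text{whenever }\gamma G\le c_0 .
\]
\end{enumerate}
These problems do not depend on $T$. They have $d=2$, $f\ge0$ and four data points per agent, and they satisfy A\ref{a:smooth}--A\ref{a:exc} with absolute constants $L,L_H,\sigma,k$ and $\mu=1$.
\end{theorem}

Let $\mathsf d_T$ be the infimum of all $\epsilon$ for which some coupling has $\PP(\max_{t\le T}\|\bt^t-\phi^t\|>\epsilon)\le\epsilon$. This is the Prokhorov distance between the laws of the two trajectories. Fix $W,\varsigma,\varsigma_H,\mu$, and constants $L,L_H,\sigma,k$ at least as large as those in Theorem~\ref{thm:lower}. The \emph{transient time in law} $T_{\rm law}(\epsilon)$ is the least $T_0$ such that $\mathsf d_T\le\epsilon$ for all $T\ge T_0$ and all problems satisfying A\ref{a:smooth}--A\ref{a:exc} with these constants.

\begin{corollary}\label{cor:law}
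Let $W$ and $\varsigma$ be as in Theorem~\ref{thm:lower}, and let $0<\epsilon\le c_0^2/6$.
\begin{enumerate}
\item[(i)] If $\varsigma_H=0$, then $T_{\rm law}(\epsilon)=\Theta(nG^2)=\Theta(nK^2+n^3\varsigma^4/\rho^4)$, with constants depending only on $(\epsilon,L,L_H,\sigma,k,\mu)$.
\item[(ii)] Over problems with identical data,
\[
\frac{c_0^2}{36}\,\frac{nK^2}{\epsilon^2}\le T_{\rm law}(\epsilon)\le C\Big(\frac{nK^2}{\epsilon^2}+\frac{n\log^8(1/\epsilon)}{\epsilon^4}\Big).
\]
\item[(iii)] In the range of Theorem~\ref{thm:lower}(b), the worst-case value of $\limsup_{T\to\infty}\mathsf d_T$ is $\Theta(n\varsigma\varsigma_H/\rho)$. In particular, $T_{\rm law}(\epsilon)=\infty$ for all small enough $\epsilon$.
\end{enumerate}
\end{corollary}

With uniform weights and self loops, $K$ is of order $n^2$ on a ring, $n\log n$ on a two-dimensional torus, and $n$ on an expander. This gives the transient times listed in the introduction.

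For the ring and the torus, these are the orders at which \cite{takezawa} matches the gradient norm bound of \CSGD\ (for the variant that mixes after the gradient step). Under our assumptions, the same number of iterations matches the whole trajectory. On an expander the two notions separate. The gradient norm bound is matched after $O(n^{5/3})$ iterations \cite{liwai2}, but the returned solutions can still differ at $T$ of order $n^3$.

\section{Proof Outline}

This section reduces the results to lemmas, all of which are proved in the appendices.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Here $C$ denotes a constant depending only on $(L,L_H,\sigma,k,\mu)$. We first choose a large constant $R\ge1$ and then a small $c$. By \eqref{eq:KG} and \eqref{eq:step},
\begin{equation}\label{eq:small}
\gamma_t\le c,\qquad\gamma_t\le2c\rho,\qquad n\gamma_t\le1,\qquad1\le\Lambda_t\le2\log(1/\gamma_t).
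\end{equation}
Thus Lemma~\ref{lem:cons} applies, and $\sup_tR\gamma_t\Lambda_t$ can be made as small as needed. Put
\[
r_t=R\tau_t\Lambda_t,\qquad q_t=nk\sigma r_t .
\]
We take $c$ so small that $q_t\le1/2$, $r_t\le1$, $L_Hr_t\le\mu/2$ and $\gamma_t(L+k\sigma^2)\le1$. Lemma~\ref{lem:cons} with $p=5\Lambda_t$ and Markov's inequality give a constant $C_1$ such that
\begin{equation}\label{eq:constail}
\PP\big(\|\Theta_o^t\|_F>C_1\gamma_t\sqrt{G\Lambda_t}\big)\le\tau_t^5 .
\end{equation}

Alongside \DSGD\ we construct an auxiliary sequence $\psi^t$ with $\psi^0=\bt^0$. Let
\[
\delta^t=\psi^t-\bt^t,\qquad
\nu=\inf\big\{t:\ \|\delta^t\|>r_t\ \text{ or }\ \|\Theta_o^t\|_F>C_1\gamma_t\sqrt{G\Lambda_t}\big\}.
\]
The step from $t$ to $t+1$ uses fresh randomness, as follows.
\begin{enumerate}
\item Draw $z\sim\B$ and update \DSGD\ with it.
\item Set $z'=z$. If $t<\nu$, then with probability $q_t$ make a \emph{replacement}: choose an agent $i$ uniformly, and redraw $z_i'$ from the density
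\[
1+\langle\delta^t,\xi_i(\psi^t;\cdot)\rangle/(\sigma r_t)\in[0,2]\quad\text{with respect to }\B_i .
\]
\item Set $\hat z^{t+1}=z'$. For identical data, let $\hat z^{t+1}$ instead be a uniformly random reordering of $z'$. Update $\psi^t$ by \eqref{eq:csgd} with the batch $\hat z^{t+1}$.
\end{enumerate}
Let $\F_t$ be generated by all randomness of the first $t$ steps, and let $\E_t=\E[\cdot\,|\,\F_t]$. Let $\HH_t\subseteq\F_t$ be generated by $\hat z^1,\dots,\hat z^t$ only. Then $\psi^t$ is $\HH_t$-measurable. Define
\[
D^t=\delta^t\ind{t<\nu},\qquad \Xi_t(z)=\sum_i\xi_i(\psi^t;z_i),\qquad A_t=I-\gamma_t\big(\nabla^2f(\psi^t)+k\Sigma(\psi^t)\big).
\]
By A\ref{a:exc}, $\|A_t\|\le1-\mu\gamma_t$. On average, the replacements act as a linear feedback.

\begin{lemma}[Error Recursion]\label{lem:rec}
Given $\F_t$, both $z'$ and $\hat z^{t+1}$ have density $1+k\langle D^t,\Xi_t(\cdot)\rangle\in[\frac12,\frac32]$ with respect to $\B$. On $\{t<\nu\}$,
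\begin{equation}\label{eq:rec}
\delta^{t+1}=A_t\delta^t+\gamma_tg^t+M^t+J^t,\qquad\|g^t\|\le\varsigma_He_t+\tfrac12L_H\big(e_t^2+\|\delta^t\|^2\big),
\end{equation}
where $M^t$ and $J^t$ are defined in \eqref{eq:MJ} and satisfy $\E_tM^t=\E_tJ^t=0$.
\end{lemma}

The feedback keeps the two trajectories together.

\begin{lemma}[Confinement]\label{lem:conf}
For a suitable choice of $R$ and $c$, we have $\PP(\nu=t)\le2\tau_t^5$ for all $t$.
\end{lemma}

It remains to show that the batches $\hat z^t$ are nearly independent draws from $\B$. Conditioning on $\F_t$ bounds the relative entropy by $Cn\sum_tr_t^2$. For $\gamma=\sqrt{n/T}$ this is of order $\log^2T$, which is too large. However, the law of the batches involves only
\[
m^t:=\E[D^t\,|\,\HH_t].
\]
Much of $D^t$ is caused by the replacements themselves, and the batches reveal little about when these occurred. The following estimate, which is the key step, exploits this.

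\begin{lemma}[Observable Error Bound]\label{lem:filter}
For all $t\ge0$, we have $n\,\E\|m^t\|^2\le CS_t$.
\end{lemma}

By Lemma~\ref{lem:rec}, the density of $\hat z^{t+1}$ given $\HH_t$ is $1+k\langle m^t,\Xi_t(\cdot)\rangle$. Its $\chi^2$-divergence from $\B$ is $k^2n\langle m^t,\Sigma(\psi^t)m^t\rangle\le k^2\sigma^2n\|m^t\|^2$. The chain rule and $\mathrm{KL}\le\chi^2$ give
\[
\mathrm{KL}\big(\mathrm{Law}(\hat z^1,\dots,\hat z^T)\,\big\|\,\B^{\otimes T}\big)\le C\mathcal S,\qquad\mathcal S:=\sum_{t<T}S_t .
\]
By Pinsker's inequality, the total variation distance between these laws is at most $C\sqrt{\mathcal S}$. This also holds for $T=\infty$, because the distance on the infinite product is the supremum of the finite-horizon distances.

By maximal coupling, we can enlarge the probability space to carry a sequence with law exactly $\B^{\otimes T}$ that equals $(\hat z^t)_t$ with probability at least $1-C\sqrt{\mathcal S}$. Run \CSGD\ with this sequence. If the two sequences agree, then $\phi^t=\psi^t$ for all $t\le T$, and \eqref{eq:close} holds at all these times before $\nu$. Since $\nu\ge1$, Lemma~\ref{lem:conf} bounds the probability of a finite $\nu\le T$ by $2\sum_{t<T}\tau_t^5\le2\mathcal S$. This proves the theorem when $\mathcal S\le1$. Otherwise the claim is trivial. \hfill$\square$

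\medskip\noindent\emph{Proof of Corollary~\ref{cor:inf}.}
We have $\gamma_0G\le C_\epsilon^{-1/2}$ and $\gamma_{t+1}/\gamma_t\ge1-\gamma_t^2/n$, so \eqref{eq:step} holds for large $C_\epsilon$. For $u>0$, comparison with an integral gives $\sum_t\gamma_t^{2+u}/n\le(1+2/u)\gamma_0^u$. By \eqref{eq:small}, $\Lambda_t^4\le C\gamma_t^{-1/2}$. Hence $\sum_tS_t\le C(\gamma_0G+\sqrt{\gamma_0})$, which is as small as we wish. Both tolerances in \eqref{eq:close} tend to zero as $t\to\infty$. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
We use a line of minimizers along which the bias accumulates. In case (a) this is the drift towards flat minima described in \cite{gu,zhu}.

Write $\theta=(x,y)$ and start at the origin. If $\varsigma=0$, let $w=0\in\R^n$. Otherwise choose $w\perp\mathbf 1$ with $Ww=\lambda_2w$ and $\|w\|^2=n$. A sample of agent $i$ is $(\zeta,w_i)$ with $\zeta$ uniform on $\{\pm1\}^2$, and
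\begin{equation}\label{eq:hard}
\ell(\theta;(\zeta,w_i))=\tfrac12y^2+a\sin x\,(1-\cos y)+s\langle\zeta,\theta\rangle+w_i\big(s\varsigma y+\varsigma_H\sin x\sin y\big).
\end{equation}
The parameter $a$ and the scale $\Delta$ of the effect are
\[
\text{(a)}\quad a=\tfrac1{28},\quad\Delta=s^2\gamma G;\qquad\qquad\text{(b)}\quad a=0,\quad\Delta=s\varsigma_H\sqrt{nG}.
\]
We choose a small absolute constant $s\le1/4$, and then $c_0$ small compared with $s^2$. In this proof and in Appendices~\ref{app:drift} and~\ref{app:cmp}, $C$ and the constants in $O(\cdot)$ are absolute and independent of $s$ and $c_0$. Note that $\Delta\le s$.

In both cases $\varsigma_H\le c_0\varsigma/n$, since in case (b) we have $\sqrt{nG}\ge n\varsigma/\rho\ge n/\varsigma$. As $|w_i|\le\sqrt n$, A\ref{a:smooth} holds with absolute constants. The gradient and Hessian of $\sin x\sin y$ have norm at most $1$, so A\ref{a:het} holds, even with $2s\varsigma$ in place of $\varsigma$. Moreover, $\sigma=\sqrt2s$ and $\Sigma=s^2I$, which gives A\ref{a:noise} and A\ref{a:exc}. The objective $f$ consists of the first two terms of \eqref{eq:hard} and is nonnegative.

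The claim concerns only marginal laws, so we may run both algorithms with the same samples. Let $X_t=\gamma\sum_{u<t}b_x^u$, where subscripts $x,y$ denote coordinates.

\begin{lemma}[Accumulated Bias]\label{lem:drift}
If $\gamma G\le c_0$, then $\|b^t\|_4\le C\tau\Delta$ and $\|\bt^t\|_2+\|\phi^t\|_2\le Cs$ for all $t\le T$. Moreover, $|\E X_T|\ge\Delta/2000-Cs\Delta$.
\end{lemma}

\begin{lemma}[Comparison of Last Iterates]\label{lem:cmp}
If $\gamma G\le c_0$, then $|\E[\sin x^T-\sin\bar x^T-X_T]|\le Cs\Delta$.
\end{lemma}

For small $s$, the two lemmas give $|\E\sin x^T-\E\sin\bar x^T|\ge\Delta/4000$. Taking $c_0\le s^2/4000$ proves both claims. \hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor:law}.}
Suppose that $\gamma G\le c$ and $\varsigma_H^2nG\le1$. Since $\gamma^2T=n$, Theorem~\ref{thm:main} and \eqref{eq:small} yield
\[
\mathsf d_T\le C\big(\sqrt{\gamma G}+\sqrt\gamma\log^2(1/\gamma)+\varsigma_H\sqrt{nG}\big),
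\]
with $\gamma K$ in place of $\sqrt{\gamma G}$ for identical data. As $\gamma\le\gamma G$, this gives the upper bounds.

Conversely, $|\E\sin x^T-\E\sin\bar x^T|\le3\mathsf d_T$. Choose an integer $T$ with $3\epsilon/c_0<\gamma G\le6\epsilon/c_0$. Then $T\ge c_0^2nG^2/(36\epsilon^2)$, and $\mathsf d_T>\epsilon$ by Theorem~\ref{thm:lower}(a). This proves (i) and (ii). For (iii), use Theorem~\ref{thm:lower}(b) and note that $\varsigma^2\ge\rho$ and \eqref{eq:KG} imply
\begin{equation}\label{eq:nG}
n\varsigma/\rho\le\sqrt{nG}\le\sqrt2\,n\varsigma/\rho .
\end{equation}
This completes the proof. \hfill$\square$

\section{An Example}\label{sec:ex}

Consider the regularized sigmoid loss used in the experiments of \cite{liwai},
\[
\ell(\theta;(x,y))=h(y\langle x,\theta\rangle)+\tfrac\beta2\|\theta\|^2,\qquad h(u)=(1+e^u)^{-1},\qquad0<\beta\le1 .
\]
Let $\|x\|\le1$. Suppose that the labels are noisy: at every agent, each value of $y\in\{\pm1\}$ has conditional probability at least $\eta>0$ given $x$. Then A\ref{a:smooth}--A\ref{a:het} hold with absolute constants.

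To check A\ref{a:exc}, fix a unit vector $v$ and put $P^2=\E[h'(\langle x,\theta\rangle)^2\langle x,v\rangle^2]$, where $P\ge0$ and the expectation is over the pooled data. Since $h'$ is even and $\mathrm{Var}(y\,|\,x)\ge2\eta$, we have $v^\top\Sigma v\ge2\eta P^2$. Since $|h''|\le|h'|$,
\[
v^\top\nabla^2f\,v\ge\beta-P\ge\frac\beta2-\frac{P^2}{2\beta}.
\]
So A\ref{a:exc} holds with $\mu=\beta/2$ and $k=1/(4\beta\eta)$. The constants in Theorem~\ref{thm:main} therefore depend only on $\beta$ and $\eta$, even if the dimension exceeds the number of data points.

\section{Conclusions}

Under Hessian homogeneity, the identity between \DSGD\ and \CSGD\ on quadratics extends to an approximate identity in law on non-convex problems, including those with finite datasets. For fixed accuracy, $\Theta(nG^2)$ iterations are necessary and sufficient in the worst case. With unequal Hessians the two algorithms can return different solutions however large $T$ is. We have not optimized the dependence on $k$ and $\mu$. The exact dependence on $\epsilon$ for non-identical data and the case of unbounded noise remain open.

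\appendix

\section{Proof of Lemma~\ref{lem:cons}}

We use Pinelis' inequality \cite[Theorem 3.5]{pinelis}. If $N$ is a sum of martingale differences in a Euclidean space, with norms bounded by constants $a_j$, then $\PP(\|N\|\ge u)\le2\exp(-u^2/(2\sum_ja_j^2))$. Consequently $\|N\|_p$ is at most an absolute constant times $(p\sum_ja_j^2)^{1/2}$.

Let $\nabla F^t$ and $\xi^t$ be the matrices with rows $\nabla f_i(\theta_i^t)$ and $\xi_i(\theta_i^t;z_i^{t+1})$. Then
\[
\Theta_o^{t+1}=W\Theta_o^t-\gamma_t\Pi(\nabla F^t+\xi^t),\qquad\|\Pi\nabla F^t\|_F\le L\|\Theta_o^t\|_F+\sqrt n\,\varsigma .
\]
Put $N^t=-\sum_{u<t}\gamma_uW^{t-1-u}\Pi\xi^u$. This is a sum of martingale differences indexed by the pairs $(u,i)$. The norm of the term $(u,i)$ is at most $\gamma_u\sigma$ times the norm of the $i$th column of $W^{t-1-u}\Pi$.

Let $\vartheta=1-\rho/4$. Then $\gamma_u\le\vartheta^{u-t}\gamma_t$, and $\vartheta^2-\lambda_j^2\ge(1-\lambda_j^2)/2$ for $j\ge2$ because $1-\lambda_j^2\ge\rho$. The squared bounds therefore sum to
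\[
\sigma^2\sum_{u<t}\gamma_u^2\sum_{j\ge2}\lambda_j^{2(t-1-u)}\le\sigma^2\gamma_t^2\sum_{j\ge2}\frac1{\vartheta^2-\lambda_j^2}\le2\sigma^2\gamma_t^2K .
\]
Hence $\|N^t\|_p\le a_p\gamma_t$, where $a_p$ is an absolute constant times $\sigma\sqrt{pK}$.

Since $L\gamma_t\le\rho/4$, the remainder $E^t=\Theta_o^t-N^t$ satisfies
\[
\|E^{t+1}\|_p\le(1-3\rho/4)\|E^t\|_p+(\rho/4)a_p\gamma_t+\gamma_t\sqrt n\,\varsigma .
\]
Let $a_p'=a_p+2\sqrt n\,\varsigma/\rho$. If $\|E^t\|_p\le a_p'\gamma_t$, the right side is at most $(1-\rho/4)a_p'\gamma_t\le a_p'\gamma_{t+1}$. As $E^0=0$, the lemma follows by induction.

\section{Proof of Lemma~\ref{lem:rec}}

From now on we omit the index $t$ from $\gamma,\tau,\Lambda,r,q,\Xi$ when there is no ambiguity. On $\{t\ge\nu\}$ we have $z'=z$ and $D^t=0$, so the density is $1$. On $\{t<\nu\}$ the density of $z'$ is
\[
1-q+\frac qn\sum_i\Big(1+\frac{\langle\delta^t,\xi_i(\psi^t;z_i')\rangle}{\sigma r}\Big)=1+k\langle\delta^t,\Xi(z')\rangle ,
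\]
and $k|\langle\delta^t,\Xi\rangle|\le krn\sigma=q\le1/2$. For identical data this density is symmetric in the $n$ samples. Reordering then changes neither the law of the batch nor the update of $\psi^t$.

Now work on $\{t<\nu\}$. The effect of a replacement on $\psi^{t+1}$ is $V=-\tau(\Xi(z')-\Xi(z))$. It is zero without a replacement, and $\|V\|\le2\sigma\tau$. Averaging over the replacement gives
\[
\E[V\,|\,\F_t,z]=-\tau\frac qn\Big(\frac{n\Sigma(\psi^t)\delta^t}{\sigma r}-\Xi(z)\Big)=-\gamma k\Sigma(\psi^t)\delta^t+\tau\frac qn\Xi(z).
\]
Define
\begin{equation}\label{eq:MJ}
M^t=M(z):=\tau\sum_i\Big[\xi_i(\theta_i^t;z_i)-\Big(1-\frac qn\Big)\xi_i(\psi^t;z_i)\Big],\qquad J^t:=V-\E[V\,|\,\F_t,z].
\end{equation}
Both have mean zero given $\F_t$. Subtracting the updates of $\psi^t$ and $\bt^t$ yields
\[
\delta^{t+1}=\delta^t-\gamma\big(\nabla f(\psi^t)-\nabla f(\bt^t)\big)+\gamma b^t-\gamma k\Sigma(\psi^t)\delta^t+M^t+J^t .
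\]
The gradient difference is within $L_H\|\delta^t\|^2/2$ of $\nabla^2f(\psi^t)\delta^t$. Together with \eqref{eq:bias}, this proves \eqref{eq:rec}.

We record some bounds for later use. Given $\F_t$, the $n$ summands of $M^t$ are independent and centered, with norm at most $2\sigma\tau$. By A\ref{a:smooth}, the identity $\sum_i\|\theta_i^t-\psi^t\|^2=n(e_t^2+\|\delta^t\|^2)$ and $q/n=k\sigma r$,
\begin{equation}\label{eq:var}
\E_t\|M^t\|^2\le C\tau^2n(e_t^2+r^2),\qquad\|J^t\|\le3\sigma\tau,\qquad\E[\|J^t\|^2\,|\,\F_t,z]\le4\sigma^2\tau^2q .
\end{equation}

\section{Proof of Lemma~\ref{lem:conf}}

In this appendix $C$ and $C_2$ do not depend on $R$ or on the constant $\alpha$ below. We use the $\cosh$ method of \cite{pinelis}. The Hessian of $v\mapsto\cosh\|v\|$ has norm $\cosh\|v\|$, and $\cosh\|v+u\|\le e^{\|u\|}\cosh\|v\|$. Since $\int_0^1(1-u)e^u\,du<1$, Taylor's formula shows that every centered random vector $Y$ with $\|Y\|\le1$ satisfies
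\begin{equation}\label{eq:cosh}
\E\cosh\|v+Y\|\le\exp(\E\|Y\|^2)\cosh\|v\| .
\end{equation}

Let $\omega_t=\|\delta^t\|/\tau_t$ and work on $\{t<\nu\}$. The definition of $\nu$, with $\gamma G\le1$ and $\varsigma_H^2nG\le1$, gives $e_t^2\le C\tau\Lambda$ and $\varsigma_He_t\le C\tau\Lambda$. Since $L_Hr\le\mu/2$,
\[
\|A_t\delta^t+\gamma g^t\|\le(1-3\mu\gamma/4)\|\delta^t\|+C\gamma\tau\Lambda .
\]
Both conditional second moments in \eqref{eq:var} are at most $C\tau^2R\gamma\Lambda$. Also $\tau_{t+1}\ge(1-\mu\gamma/8)\tau\ge\tau/2$.

Fix $\alpha\le1/(6\sigma)$ and multiply \eqref{eq:rec} by $\alpha/\tau_{t+1}$. Apply \eqref{eq:cosh} first to $J^t$, conditionally on $(\F_t,z)$, and then to each summand of $M^t$. This gives
\begin{equation}\label{eq:one}
\E_t\cosh(\alpha\omega_{t+1})\le\exp(C_2\alpha^2R\gamma\Lambda)\,\cosh\big(\alpha[(1-\mu\gamma/2)\omega_t+C_2\gamma\Lambda]\big).
\end{equation}
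Choose $\alpha=\min\{1/(6\sigma),\mu/(32C_2)\}$ and $R=\max\{1,8C_2/\mu,64/(\alpha\mu)\}$. We distinguish two cases.

If $\omega_t\ge R\Lambda/2$, the square bracket in \eqref{eq:one} is at most $\omega_t-\mu R\gamma\Lambda/8$. This number is at least $R\Lambda/4\ge1/\alpha$. Since $(\log\cosh)'\ge1/2$ on $[1,\infty)$, the right side of \eqref{eq:one} is at most
\[
\exp\big(C_2\alpha^2R\gamma\Lambda-\alpha\mu R\gamma\Lambda/16\big)\cosh(\alpha\omega_t)\le e^{-2\gamma}\cosh(\alpha\omega_t)\le(1-\gamma)\cosh(\alpha\omega_t).
\]
If $\omega_t<R\Lambda/2$, the right side of \eqref{eq:one} is at most $2e^{\alpha R\Lambda/2}$, provided $c$ is small.

It follows that $\Phi_t=\E[\cosh(\alpha\omega_t)\ind{\nu\ge t}]$ satisfies $\Phi_0=1$ and
\[
\Phi_{t+1}\le(1-\gamma_t)\Phi_t+2e^{\alpha R\Lambda_t/2}.
\]
The sequence $2e^{\alpha R\Lambda_t/2}/\gamma_t$ is nondecreasing, so it bounds $\Phi_t$ by induction. Markov's inequality and $\alpha R\ge64$ yield
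\[
\PP(\nu\ge t,\ \omega_t>R\Lambda_t)\le4e^{-\alpha R\Lambda_t/2}/\gamma_t\le4\tau_t^{31}\le\tau_t^5 .
\]
Adding \eqref{eq:constail} proves the lemma.

\section{Proof of Lemma~\ref{lem:filter}}

The constant $R$ is now fixed and is absorbed into $C$. Write $1_t=\ind{t<\nu}$ and $\hat z=\hat z^{t+1}$, and put
\[
v_t:=S_t/n=\gamma\tau^2(\Gamma_t+\Lambda^4)+\varsigma_H^2G\gamma\tau .
\]
Since $\gamma G^2\le\Gamma_t$ in both cases of \eqref{eq:S}, Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:emom}
\E e_t^2\le C\gamma\tau G,\qquad\E e_t^4\le C\gamma^2\tau^2G^2\le Cv_t .
\end{equation}
We have $D^{t+1}=1_t\delta^{t+1}-\ind{\nu=t+1}\delta^{t+1}$, and $A_t$ is $\HH_t$-measurable. Conditioning \eqref{eq:rec} on $\HH_{t+1}$ therefore gives
\begin{equation}\label{eq:filter}
m^{t+1}=A_tm^t+A_tI_1+I_2+I_3+I_4,
\end{equation}
where
\begin{align*}
I_1&=\E[D^t\,|\,\HH_{t+1}]-m^t,&I_2&=\E[1_tJ^t\,|\,\HH_{t+1}],\\
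I_3&=\E[1_tM^t\,|\,\HH_{t+1}],&I_4&=\E[\gamma1_tg^t-\ind{\nu=t+1}\delta^{t+1}\,|\,\HH_{t+1}].
\end{align*}
The terms $I_1,I_2,I_3$ have mean zero given $\HH_t$. We show that each has second moment at most $C\gamma v_t$, and that $\E\|I_4\|^2\le C\gamma^2v_t$.

We use the tower property through two intermediate $\sigma$-fields. First, $\HH_{t+1}$ is contained in the $\sigma$-field of $(\F_t,\hat z)$. That one is contained in the $\sigma$-field of $(\F_t,z')$ and the reordering. The reordering is independent of everything drawn before it, so adding it does not change conditional expectations of $M^t$ or $J^t$ given $(\F_t,z')$.

\medskip\noindent\emph{The term $I_1$.} By Lemma~\ref{lem:rec} and Bayes' formula,
\[
I_1=\frac{k\,\mathrm{Cov}(D^t\,|\,\HH_t)\,\Xi(\hat z)}{1+k\langle m^t,\Xi(\hat z)\rangle}.
\]
The denominator is at least $1/2$, the covariance has norm at most $r^2$, and $\E\|\Xi(\hat z)\|^2\le\frac32n\sigma^2$. Hence $\E\|I_1\|^2\le Cnr^4\le C\gamma\tau^3\Lambda^4\le C\gamma v_t$.

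\medskip\noindent\emph{The term $I_2$.} On $\{t<\nu\}$, the event of a replacement contributes at most $2q$ to the conditional density of $z'$, and the whole density is at least $1/2$. Therefore
\begin{equation}\label{eq:hidden}
\PP(\text{replacement}\,|\,\F_t,z')\le4q .
\end{equation}
So $\|\E[V\,|\,\F_t,z']\|\le8\sigma\tau q$. Also $\|\E[V\,|\,\F_t,z]\|\le2\sigma\tau q$. It follows that
\[
\|I_2\|^2\le(10\sigma\tau q)^2\le C\gamma^2\tau^2\Lambda^2\le C\gamma v_t .
\]
This gains a factor $q$ over the bound on the second moment of $J^t$ in \eqref{eq:var}.

\medskip\noindent\emph{The term $I_3$.} Jensen's inequality, \eqref{eq:var} and \eqref{eq:emom} give
\[
\E\|I_3\|^2\le C\gamma\tau(\gamma\tau G+\tau^2\Lambda^2).
\]
This is at most $C\gamma v_t$ when $\Gamma_t=G$.

For identical data we use the reordering. Work on $\{t<\nu\}$. The difference $M(z)-M(z')$ vanishes without a replacement and has norm at most $4\sigma\tau$. By \eqref{eq:hidden}, its contribution to $I_3$ has norm at most $16\sigma\tau q$, which is of the same order as the bound on $I_2$.

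Given $\F_t$, the batch $z'$ is exchangeable. Hence, given $(\F_t,\hat z)$, it is a uniformly random reordering of $\hat z$, and
\[
\E[M(z')\,|\,\F_t,\hat z]=\tau\sum_i\chi(\hat z_i),\qquad\chi:=\frac1n\sum_j\xi_1(\theta_j^t;\cdot)-\Big(1-\frac qn\Big)\xi_1(\psi^t;\cdot).
\]
The function $\chi$ is centered under $\B_1$. When we expand the first sum at $\bt^t$, its linear terms cancel, so
\[
\|\chi\|\le L_He_t^2+2L\|\delta^t\|+\sigma q/n\le C(e_t^2+r).
\]
Because the density of $\hat z$ is at most $3/2$, the second moment of this contribution is at most $C\tau^2n(\E e_t^4+r^2)\le C\gamma v_t$.

\medskip\noindent\emph{The term $I_4$.} By \eqref{eq:rec} and \eqref{eq:emom},
\[
\E\|1_tg^t\|^2\le C(\varsigma_H^2\E e_t^2+\E e_t^4+r^4)\le Cv_t .
\]
On $\{t<\nu\}$ all terms of \eqref{eq:rec} are bounded, so $\|\delta^{t+1}\|\le C$. Lemma~\ref{lem:conf} then gives $\E\|\ind{\nu=t+1}\delta^{t+1}\|^2\le C\tau^5\le C\gamma^2v_t$. Hence $\E\|I_4\|^2\le C\gamma^2v_t$.

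\medskip\noindent\emph{Conclusion.} In \eqref{eq:filter}, the sum $A_tI_1+I_2+I_3$ is orthogonal to $A_tm^t$ in $L^2$. Young's inequality gives
\begin{align*}
\E\|m^{t+1}\|^2&\le(1+\mu\gamma)\big[(1-\mu\gamma)^2\E\|m^t\|^2+C\gamma v_t\big]+\Big(1+\frac1{\mu\gamma}\Big)C\gamma^2v_t\\
&\le(1-\mu\gamma)\E\|m^t\|^2+C_3\gamma v_t .
\end{align*}
Each term of $v_t$ is a power of $\gamma_t$ of degree at most $4$ times a nondecreasing factor. So $v_{t+1}\ge(1-\mu\gamma/8)^4v_t\ge(1-\mu\gamma/2)v_t$. Since $m^0=0$, induction gives $\E\|m^t\|^2\le(2C_3/\mu)v_t$, which is the claim.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Recall that $\gamma T=1/\tau$ and $\gamma\le2c_0\rho$. Lemma~\ref{lem:cons}, applied with $\sigma=\sqrt2s$ and with $2s\varsigma$ in place of $\varsigma$, gives
\begin{equation}\label{eq:c8}
\|\Theta_o^t\|_8\le Cs\gamma\sqrt G\le Cs .
\end{equation}
In case (a), $\|b^t\|\le Ce_t^2$ by \eqref{eq:bias}. In case (b), $f$ is quadratic and $\sum_iw_i=0$, so
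\[
\|b^t\|\le\frac{\varsigma_H}{n}\sum_i|w_i|\,\|\theta_i^t-\bt^t\|\le\varsigma_He_t .
\]
In both cases \eqref{eq:c8} yields $\|b^t\|_4\le C\tau\Delta$.

\medskip\noindent\emph{Size of the iterates.} Write $\phi^t=(x^t,y^t)$ and $\bt^t=(\bar x^t,\bar y^t)$. Let $\zeta_y^t\in\{\pm1\}^n$ collect the second coordinates of the noise, and let $\bar\zeta_y^t$ be their average. Define
\[
o^0=0,\qquad o^{t+1}=(1-\gamma)o^t-\gamma s\bar\zeta_y^{t+1}.
\]
Then $\E(o^t)^2\le s^2\tau$. As $o^t$ is a weighted sum of independent signs, $\|o^t\|_4\le Cs\sqrt\tau$. Since $\partial_yf=y+a\sin x\sin y$ and $a\le1/2$,
\begin{equation}\label{eq:yo}
|\bar y^{t+1}-o^{t+1}|\le(1-\gamma/2)|\bar y^t-o^t|+\gamma\big(|o^t|/2+\|b^t\|\big).
\end{equation}
Thus $\|\bar y^t\|_4\le Cs\sqrt\tau$. Using $|\partial_xf|\le y^2$, we obtain $\|\bar x^t\|_2\le s+C\gamma T(s^2\tau+\tau\Delta)\le Cs$. The same argument with $b^t=0$ applies to $\phi^t$.

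\medskip\noindent\emph{Linearization of the consensus error.} Let $Y^t\in\R^n$ be the second column of $\Theta_o^t$, and define
\[
Z^0=0,\qquad Z^{t+1}=WZ^t-\gamma s(\Pi\zeta_y^{t+1}+\varsigma w).
\]
Then $\|Y^{t+1}-Z^{t+1}\|\le(1-\rho)\|Y^t-Z^t\|+\gamma(C\|\Theta_o^t\|_F+\sqrt n\,\varsigma_H)$. By \eqref{eq:c8}, $\gamma\le2c_0\rho$ and $\varsigma_H\le c_0\varsigma$,
\begin{equation}\label{eq:YZ}
\|Y^t-Z^t\|_2\le Cc_0\gamma\sqrt G\le s^2\gamma\sqrt G .
\end{equation}
Diagonalizing $W$ gives
\[
\E\|Z^t\|^2=s^2\gamma^2\Big[\sum_{j\ge2}\frac{1-\lambda_j^{2t}}{1-\lambda_j^2}+\frac{n\varsigma^2(1-\lambda_2^t)^2}{\rho^2}\Big],\qquad
\E\langle w,Z^t\rangle=-\frac{s\gamma n\varsigma(1-\lambda_2^t)}{\rho}.
\]
For $t\ge1/\rho$ we have $|\lambda_j|^t\le1/2$ for all $j\ge2$. Since $T\ge1/\gamma\ge4/\rho$, at least half of the times $t<T$ satisfy $t\ge1/\rho$.

\medskip\noindent\emph{Case (a).} Here $\partial_xf=aH$ with $H(x,y)=\cos x\,(1-\cos y)$. The Hessian of $H$ is Lipschitz and equals $\mathrm{diag}(0,1)$ at the origin. Expanding at $\bt^t$ gives
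\[
b_x^t=\frac a{2n}\|Y^t\|^2+O\big(e_t^2(\|\bt^t\|+\|\Theta_o^t\|_F)\big).
\]
By Cauchy--Schwarz, the remainder has expectation $O(s\tau\Delta)$. For $t\ge1/\rho$ we have $\|Z^t\|_2\ge s\gamma\sqrt G/2$, so \eqref{eq:YZ} gives $\|Y^t\|_2\ge s\gamma\sqrt G/4$. Summing over $t$ yields $\E X_T\ge a\Delta/64-Cs\Delta$, and $a/64\ge1/2000$.

\medskip\noindent\emph{Case (b).} The gradient of $\cos x\sin y$ is Lipschitz and equals $(0,1)$ at the origin. Hence
\[
b_x^t=\frac{\varsigma_H}n\langle w,Y^t\rangle+O\big(\varsigma_He_t(\|\bt^t\|+\|\Theta_o^t\|_F)\big).
\]
The remainder has expectation $O(s\tau\Delta)$. By \eqref{eq:YZ}, replacing $Y^t$ with $Z^t$ changes the expectation by at most $s\tau\Delta$. Summing over $t$ and using \eqref{eq:nG},
\[
-\E X_T\ge\frac{s\varsigma_Hn\varsigma}{4\rho}-Cs\Delta\ge\frac\Delta6-Cs\Delta .
\]

\section{Proof of Lemma~\ref{lem:cmp}}\label{app:cmp}

For a sequence $u$, write $[u]=(\gamma\sum_{t<T}\|u^t\|^2)^{1/2}$. By Young's convolution inequality,
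\begin{equation}\label{eq:young}
u^0=0,\quad|u^{t+1}|\le(1-\kappa\gamma)|u^t|+\gamma|g^t|\quad\Longrightarrow\quad[u]\le[g]/\kappa\qquad(0<\kappa\le1).
\end{equation}
In this appendix put
\[
\delta^t=\phi^t-\bt^t,\qquad U=\max_{t\le T}|\delta_x^t|,\qquad B=\gamma\sum_{t<T}\|b^t\| .
\]
Lemma~\ref{lem:drift} implies $\|B\|_4\le C\Delta$ and $\|[b]\|_4\le C\Delta$. We claim that there is an event $\Omega_0$ with
\begin{equation}\label{eq:good}
\PP(\Omega_0^c)\le Cs^2\Delta,\qquad\|U1_{\Omega_0}\|_2\le C\Delta,\qquad\E\big[|\delta_x^T-X_T|1_{\Omega_0}\big]\le Cs\Delta .
\end{equation}
In case (b), $\delta_x^t=X_t$ and $U\le B$, so we can take $\Omega_0$ to be the whole space.

In case (a), let $Q=[o]^2$ and $\Omega_0=\{Q\le1\}$. The variable $Q$ is a positive semidefinite quadratic form in independent signs. Its matrix has trace $\E Q\le s^2$. Its spectral norm is at most $s^2\tau$, because $Q\le s^2[\bar\zeta_y^{\,\cdot+1}]^2$ by \eqref{eq:young} for arbitrary real inputs. The variance of such a form is at most twice the squared Frobenius norm of its matrix, hence at most $2s^4\tau$. Therefore $\|Q\|_2\le Cs^2$. By Chebyshev's inequality and $\tau\le\gamma G$,
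\[
\PP(\Omega_0^c)\le Cs^4\tau\le Cs^2\Delta .
\]

Let $\bar U=\min\{U,2\}$. The \CSGD\ version of \eqref{eq:yo} and \eqref{eq:young} give $[y]\le2\sqrt Q$. Subtracting the two recursions gives
\[
|\delta_y^{t+1}|\le(1-\gamma/2)|\delta_y^t|+\gamma\big(a\bar U|y^t|+\|b^t\|\big),\qquad\text{so}\qquad[\delta_y]\le2\big(a\bar U[y]+[b]\big).
\]
For the first coordinate, $\delta_x^t-X_t=-a\gamma\sum_{u<t}(H(\phi^u)-H(\bt^u))$, and
\[
|H(\phi^u)-H(\bt^u)|\le|y^u||\delta_y^u|+\tfrac12(\delta_y^u)^2+\tfrac12\bar U(y^u)^2 .
\]
Using $\bar U^2\le2U$ and $a=1/28$, we obtain
\begin{equation}\label{eq:dx}
\max_{t\le T}|\delta_x^t-X_t|\le a\big(14QU+4\sqrt Q\,[b]+4[b]^2\big)\le\tfrac12\big(QU+\sqrt Q\,[b]+[b]^2\big).
\end{equation}
On $\Omega_0$ this implies $U\le2B+[b]+[b]^2$, which gives the second bound in \eqref{eq:good}. Substituting it into \eqref{eq:dx} and applying Cauchy--Schwarz gives the third.

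Finally, by the mean value theorem,
\[
|\sin x^T-\sin\bar x^T-X_T|\le|\delta_x^T-X_T|+U(|x^T|+U).
\]
By \eqref{eq:good}, $\|x^T\|_2\le Cs$ and $\Delta\le s$, the expectation of the right side on $\Omega_0$ is at most $Cs\Delta$. On $\Omega_0^c$ the left side is at most $2+B$, which contributes at most
\[
2\PP(\Omega_0^c)+\|B\|_2\,\PP(\Omega_0^c)^{1/2}\le Cs\Delta .
\]
This proves the lemma.

\end{document}
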